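# Optimal Teaching for Multiclass Online Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imagine a tutor, or an attacker, who wants a student to adopt a particular way of sorting inputs into $k$ classes but cannot see what the student already believes. For two classes, three examples are known to teach an online perceptron to any accuracy. This paper determines how far that result extends. We consider linear classifiers in dimension $d\ge3$ with no empty class. Examples are correctly labelled and may have any norm, and an example on a decision boundary may carry any of the tied labels.

We show that $5k-4$ examples teach any such target exactly to a known multiclass perceptron. If the initial weights are unknown but bounded, one fixed sequence of at most $5k-3$ examples teaches it to any prescribed accuracy, without feedback. At small error, almost every target requires $k+1$ examples even with feedback, and this number is exact when, in addition, the target assigns each of its centered weight vectors to its own class. Our sequences contain two boundary examples. With only one, some targets require $k(d-1)/2$ examples. The bound $5k-3$ also holds for stochastic gradient descent on the softmax loss, with no boundary examples.

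## 1 Introduction

Optimal teaching asks for the fewest training items that lead a given learner to a given model [5]. Zhang, Ohannessian, Sen, Alfeld and Zhu [14] posed this question for the binary online perceptron. They showed that one item suffices when the learner is known. When its initial weights are unknown but bounded and it reports its updates, three items achieve any accuracy. Their construction presents a very large item on the decision boundary and then cancels it. This idea is our starting point.

Other work treats batch linear learners [8], batch kernel perceptrons [6] and consistent linear learners with many actions [1]. Iterative teaching [10, 11] and optimal control [7] steer a gradient learner to a target weight vector, using knowledge of its state or queries to it. For the multiclass perceptron on i.i.d. Gaussian data, some targets need $k^{\Omega(\log k)}$ items to reach inverse polynomial error [3]. We know of no earlier bound on the teaching dimension of this learner that depends on $k$ alone. We prove that $\Theta(k)$ items are necessary and sufficient at small error, although the model has order $kd$ parameters and up to $\binom k2$ decision boundaries.

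Throughout, $k\ge2$ and $d\ge3$. A matrix $W\in\mathbb R^{k\times d}$ with rows $w_1,\dots,w_k$ defines the classifier $h_W(x)=\arg\max_i\langle w_i,x\rangle$, viewed as a set of classes. Class $i$ **leads** at $x$ if $\min_{l\ne i}\langle w_i-w_l,x\rangle>0$, and this minimum is its *lead*. Two matrices are **equivalent** if they define the same classifier. The learner is the standard multiclass perceptron (see [2]).

---

**Algorithm 1** Multiclass Online Perceptron

1. Parameters: initial weights $W_0$ and learning rate $\eta>0$.
2. **for** $t=1,2,\dots$ **do**
3. &emsp;receive $(x_t,y_t)$
4. &emsp;let the *rival* $j$ maximize $\langle w_j,x_t\rangle$ over $j\ne y_t$, with ties going to the smallest index
5. &emsp;**if** $y_t$ does not lead at $x_t$ **then** $w_{y_t}\leftarrow w_{y_t}+\eta x_t$ and $w_j\leftarrow w_j-\eta x_t$

---

Adding one vector to all rows affects neither predictions nor updates. We therefore take all matrices to be **centered**, meaning that their rows sum to zero. Matrix norms and inner products are Frobenius.

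A **target** is a matrix $W^*$ under which every class leads somewhere. An **item** is a pair $(x,y)$ with $x\ne0$ and $y\in h_{W^*}(x)$. It is an *interior item* if $y$ leads at $x$ under $W^*$, and a *boundary item* otherwise. As in [14], norms are unrestricted. For $k=2$, allowing both labels on the boundary gives the same teaching power as in [14], because $(x,1)$ and $(-x,2)$ have the same effect.

Two difficulties appear when $k>2$. The learner decides which row loses weight in an update. Moreover, correct labels may prevent the weights from ever approaching the direction of $W^*$.

## 2 Exact Teaching with Full Knowledge of the Learner

Here the teacher knows $W_0$ and $\eta$, and must produce the target classifier exactly.

**Definition 1.** *Let $\mathcal A^\eta_{W_0}(S)$ be the weights of Algorithm 1 after a sequence $S$ of items. The **Exact Teaching Dimension** is*
$$TD_{exact}(W^*,\mathcal A^\eta_{W_0})=\min\{|S|:\mathcal A^\eta_{W_0}(S)\text{ is equivalent to }W^*\}.$$

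The rows of $W^*$ are the vertices of a polytope $P$. An *edge* is a pair of classes joined by an edge of $P$. Write $u_{ij}=w_i^*-w_j^*$. Orient each edge $e=(i,j)$ arbitrarily and put $u_e=u_{ij}$. Define
$$\mathcal L=\{W:\ w_i-w_j\in\mathbb R u_{ij}\text{ for every edge }(i,j)\},\qquad m_I(W)=\sum_{i\in I}w_i .$$
The space $\mathcal L$ is familiar from the theory of Minkowski summands [13].

**Definition 2.** *A target is **generic** if:*

- *(G1) $\mathcal L$ consists of the multiples of $W^*$;*
- *(G2) for every nonempty proper set $I$ of classes, some class leads at $m_I(W^*)$ under $W^*$;*
- *(G3) $w_l^*$ is not a multiple of $u_{ij}$ for distinct $i,j,l$.*

Almost every target is generic. Conditions (G2) and (G3) can fail only on zero sets of nonzero polynomials. For rows in general position, $P$ is a simplex or a simplicial $d$-polytope. If $W\in\mathcal L$, the multipliers of the vectors $u_e$ agree around every triangle, and hence on every simplex. Adjacent facets share an edge because $d\ge3$, so (G1) follows.

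**Theorem 1.** *For every target $W^*$, every $W_0$ and every $\eta>0$,*
$$TD_{exact}(W^*,\mathcal A^\eta_{W_0})\le5k-4,$$
*and interior items suffice. If $W^*$ is generic and $W_0=0$, at least $k-1$ items are necessary.*

The construction has three steps. We choose suitable weights for the target classifier, express the required change using few edges, and force the learner to make that change.

The **wall** of an edge $e=(i,j)$ is $F_e=\{x:h_{W^*}(x)=\{i,j\}\}$. It is a nonempty, relatively open cone in the hyperplane $u_e^\perp$. Points on these walls are also used in [9] to construct shattered sets. Let $\mathbb 1_i$ be the $i$th basis vector of $\mathbb R^k$, and define the **transfer**
$$[i,j;q]=(\mathbb 1_i-\mathbb 1_j)q^\top=[j,i;-q].$$
An update on $(x,y)$ with rival $j$ adds $[y,j;\eta x]$ to the weights. A transfer $[e;q]$ along an edge is **admissible** if $\langle q,u_e\rangle>0$. This does not depend on the orientation. We repeatedly use the following observation:
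$$x\in F_{(i,j)},\ \langle q,u_{ij}\rangle>0\quad\Longrightarrow\quad(Ax+q,\,i)\text{ is an interior item for all large }A.\tag{1}$$

**Lemma 1.** *(a) If $w_i-w_j$ is a positive multiple of $u_{ij}$ for every edge $(i,j)$, then $W$ is equivalent to $W^*$.*

*(b) Some matrix $V$ equivalent to $W^*$ is a sum $\sum_e[e;q_e]$ with one admissible transfer for each edge.*

*Proof.* (a) We use two standard facts about polytopes [15, Lecture 3]. A vertex that does not maximize a linear function has a strictly better neighbor, and the maximizing vertices induce a connected graph. Along each edge, the score differences under $W$ and $W^*$ have the same sign. The first fact therefore gives $h_W(x)\subseteq h_{W^*}(x)$. By the second, all classes in $h_{W^*}(x)$ have the same score under $W$, so the two sets are equal.

(b) Put $\ell_e(W)=\langle W,[e;u_e]\rangle$. Minimize
$$\tfrac12\|W\|^2-\sum_e\log\ell_e(W)$$
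over those $W\in\mathcal L$ for which every $\ell_e(W)$ is positive. This domain contains $W^*$. The objective tends to infinity at its boundary and at infinity, so a minimizer $V$ exists. By (a), $V$ is equivalent to $W^*$.

Stationarity says that $V-\sum_e[e;u_e]/\ell_e(V)$ is orthogonal to $\mathcal L$. Within the centered matrices, the orthogonal complement of $\mathcal L$ is spanned by the transfers $[e;r]$ with $r\perp u_e$. Hence
$$V=\sum_e\big[e;\ u_e/\ell_e(V)+r_e\big]\qquad\text{for some }r_e\perp u_e .$$
Every term is admissible. □

Part (b) is in the spirit of Gaddum's theorem on the intersection of a cone with its dual [4]. The next lemma removes all but linearly many of the edges.

**Lemma 2.** *Let $D=\sum_e[e;q_e]$ have one admissible transfer for each edge, and let $T$ be a spanning tree of the graph of $P$. Then $D$ is also a sum with one admissible transfer for each edge of $T\cup X$, for some set $X$ of at most $k-1$ further edges.*

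*Proof.* Every centered matrix $M$ has a unique expansion $\sum_{e\in T}[e;r_e]$. Indeed, $r_{(i,j)}=m_I(M)$, where $I$ is the component of $T$ containing $i$ after $(i,j)$ is removed. Define the linear map
$$\pi(M)=(\langle r_e,u_e\rangle)_{e\in T}\in\mathbb R^{k-1}.$$
By Carathéodory's theorem for cones, there are a set $X$ of at most $k-1$ edges outside $T$ and numbers $\alpha_f>0$ such that
$$\sum_{f\notin T}\pi([f;q_f])=\sum_{f\in X}\alpha_f\,\pi([f;q_f]).$$
Thus $D-\sum_{f\in X}[f;\alpha_fq_f]$ has image $(\langle q_e,u_e\rangle)_{e\in T}$ under $\pi$. All these coordinates are positive, so its expansion over $T$ is admissible. □

It remains to control the rival. Choose unit vectors $x_e\in F_e$ such that
$$\langle x_e,x_f\rangle\ne0\quad\text{for all edges }e,f.\tag{2}$$
Almost every choice works: since $d\ge3$, any two hyperplanes through the origin share a nonzero vector, so they are not orthogonal subspaces.

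Call an edge $e$ **ready** on a set $\mathcal W$ of matrices if one fixed endpoint of $e$ leads at $x_e$ under every $W\in\mathcal W$, with lead bounded away from zero. A large update on a ready edge makes one of its two endpoints lead at each chosen wall point. Reversing the update makes the other endpoint lead there. In this way each neighboring edge can be made ready.

**Lemma 3.** *Let $\eta=1$, let $D$ be as in Lemma 2, and suppose that some edge $e_0$ is ready on a bounded set $\mathcal W$. Then a single sequence of at most $5(k-1)$ interior items takes every $W\in\mathcal W$ to $W+D$. At each item, a class other than the label leads. This class does not depend on $W$, and its lead is bounded away from zero over $\mathcal W$.*

*Proof.* Apply Lemma 2 with a tree $T$ containing $e_0$. Arrange the edges of $T$ as the nodes of a tree rooted at $e_0$, so that each node shares an endpoint with its parent. Attach each edge of $X$ as a leaf below an edge of $T$ with which it shares an endpoint.

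We prove the following claim by induction from the leaves. If a node is ready on a bounded set, then one sequence with the stated properties adds exactly the transfers of its subtree to every matrix in that set. The sequence uses two items per leaf and three per other node. At the root, this gives at most $3|T|+2|X|\le5(k-1)$ items.

Let the node be $e$, with endpoints $i,j$, and put $x=x_e$. Name the endpoints so that $i$ leads at $x$, and write the transfer of $e$ as $[j,i;q]$. Let $A$ be a large number.

**Case 1: $e$ has children.** Use the sequence
$$(Ax+q/3,\ j),\quad S_+,\quad(2Ax-q/3,\ i),\quad S_-,\quad(Ax+q/3,\ j).\tag{3}$$
The blocks $S_+$ and $S_-$ will contain the sequences of the children. The three displayed items are interior by (1). Their intended rivals are $i,j,i$, in which case they add up to exactly $[j,i;q]$.

As $A$ grows, the direction of the first item tends to $x$. Hence $i$ leads there, uniformly over the bounded initial set. Now consider the intended states after that item, at the moments when a child's sequence or a displayed item is about to begin. They have the form
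$$[j,i;sAx]+E,\qquad\|E\|\le R,\tag{4}$$
where $s=+1$ before the middle item is processed and $s=-1$ afterwards. The matrix $E$ consists of the initial weights, a fraction of $[j,i;q]$, and the transfers of completed subtrees. In particular, **$R$ does not depend on $A$**.

Let $z$ be a unit vector with $A|\langle x,z\rangle|>2R$. Under (4), class $j$ leads at $z$ if $s\langle x,z\rangle>0$, and class $i$ leads otherwise. The lead is at least $A|\langle x,z\rangle|-2R$. For large $A$, this gives the intended rivals for the middle and last items.

By (2), it also applies at $z=x_f$ for each child $f$. The endpoint shared by $e$ and $f$ leads at $x_f$ for one of the two signs $s$. Assign $f$ to the corresponding block. Now fix $A$. Each child is then ready on the bounded set (4) for its sign, and induction supplies its sequence. The states are therefore the intended ones throughout.

**Case 2: $e$ is a leaf.** Use $(Ax+q/2,\,j)$ followed by $(Ax-q/2,\,i)$. By the same estimates, the rivals are $i$ and then $j$. The net change is $[j,i;q]$. □

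*Proof of Theorem 1.* Dividing the weights by $\eta$, we may assume $\eta=1$. If $W_0$ is equivalent to $W^*$, no item is needed. Otherwise Lemma 1(a) gives an edge $e_0=(i,j)$ for which the row difference $w_i-w_j$ of $W_0$ is not a positive multiple of $u_{ij}$.

**Case 1: $w_i-w_j$ is not a multiple of $u_{ij}$.** Choose the wall points so that, besides (2), $\langle w_i-w_j,x_{e_0}\rangle\ne0$. Exchange the names $i,j$ if necessary to make this number negative.

**Case 2: $w_i-w_j$ is a nonpositive multiple of $u_{ij}$.** Take any wall points satisfying (2).

In both cases, for large $A$, the interior item $(Ax_{e_0}+u_{ij},\,i)$ triggers an update. This raises the score of $i$ at $x_{e_0}$ by $A$ and raises no other score there. So, for large $A$, the edge $e_0$ is ready on the resulting matrix $W_1$.

Take $V=\sum_e[e;q_e]$ from Lemma 1(b). Expand $W_1=\sum_e[e;r_e]$ over a spanning tree, with $r_e=0$ on the other edges. For large $\gamma$, every term of
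$$D=\gamma V-W_1=\sum_e[e;\gamma q_e-r_e]$$
is admissible. Lemma 3 now reaches $\gamma V$, using at most $1+5(k-1)$ items in total.

For the lower bound, form the *update graph* by joining the label and the rival of each update. A final matrix equivalent to $W^*$ is nonzero and has ties along every wall, so it lies in $\mathcal L$. By (G1), it is a nonzero multiple of $W^*$. If the update graph had a proper component $I$, the rows in $I$ would still sum to zero, contrary to (G2). The graph is therefore connected and has at least $k-1$ edges. □

For two classes, [14] teaches a positive multiple of the given weight vector. With more classes, the passage from $W^*$ to an equivalent $V$ cannot always be avoided.

**Proposition 1.** *There is a target with six classes for which, starting from $W_0=0$, the cosine between the learner's nonzero weights and $W^*$ stays bounded away from $1$ over all sequences of items.*

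*Proof.* In the first two coordinates, let $g_1=(10,0)$, $g_2=(2,1)$ and $g_3=(1,1)$. Take as rows of $W^*$ the vertices $\pm(13,2),\pm(-11,0),\pm(-7,2)$ of the hexagon $\{\sum_a\sigma_ag_a:|\sigma_a|\le1\}$. Each vertex has all $\sigma_a=\pm1$, and the three listed with a plus sign have $\sigma_3=1$. Let $Q$ have rows $\sigma_3g_3$. Then
$$\langle W^*,Q\rangle=2(15-11-5)=-2.$$
A vertex maximizing $\langle\cdot,x\rangle$ satisfies $\sigma_3\langle g_3,x\rangle=|\langle g_3,x\rangle|$. Thus the label of every item also has maximal score under $Q$, and no update decreases $\langle W,Q\rangle$. The learner stays in the closed halfspace $\langle W,Q\rangle\ge0$, which excludes $W^*$. □

## 3 Approximate Teaching with Unknown $W_0$

The teacher now knows $\eta$ and a bound $\|W_0\|\le b$, where $b>0$. We measure accuracy by
$$\operatorname{err}(W)=\Pr_x[h_W(x)\ne h_{W^*}(x)],$$
with $x$ uniform on the unit sphere. For two classes this is the angle to the target divided by $\pi$, so it is a reparametrization of the criterion in [14]. Our lower bounds allow more feedback than [14] does, and our constructions use none.

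**Definition 3.** *A **teaching strategy** is a finite decision tree. Each internal node presents an item and branches on the learner's report, which is either "no update" or the identity of the rival in the update. The strategy is **$\epsilon$-approximate** if the final error is at most $\epsilon$ whenever $\|W_0\|\le b$. The **$\epsilon$-Approximate Teaching Dimension** $TD_\epsilon(W^*,\mathcal A^\eta)$ is the least depth of such a strategy.*

Let $\mu>0$ be the smallest probability of a class under the target.

**Theorem 2.** *For every target and all $b,\eta,\epsilon>0$, some fixed sequence of at most $5k-3$ items is $\epsilon$-approximate for every learning rate at least $\eta$. Only its first two items are boundary items. For $\epsilon<\mu$,*
$$\frac{k-1}2\le TD_\epsilon(W^*,\mathcal A^\eta)\le5k-3.$$

*Proof.* If a learner with rate $\eta'\ge\eta$ receives inputs $\lambda z_t$, then $W_t/(\eta'\lambda)$ evolves as a learner with rate $1$ receiving $z_t$. Taking $\lambda=b/\eta$, we may assume that the rate is $1$ and $\|W_0\|\le1$.

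Fix an edge $e_0=(i,j)$, put $x=x_{e_0}$, and begin with
$$(6x,\ i),\qquad(42x,\ j).\tag{5}$$
To analyze these items we use only the following property, which we need again in Section 4.

> (∗) An item $(z,y)$ adds $(\mathbb 1_y-p)z^\top$ to the weights, where $p$ is a probability vector and $p_y\le\frac12$ unless $y$ leads at $z$.

By (∗), an item $(Bx,y)$ changes the weights by at most $\sqrt2B$ in norm. It raises each difference $\langle w_y-w_l,x\rangle$, $l\ne y$, by $B(1-p_y+p_l)$. This increase is nonnegative, and is at least $B/2$ if $y$ did not lead.

Score differences at $x$ are at most $2\|W\|$ in absolute value. Hence $i$ leads at $x$ after the first item, and $\|W_1\|\le10$. Since $j$ does not lead at that point, the second item puts the weights in
$$\mathcal W=\{W:\ \|W\|\le70,\ j\text{ leads at }x\text{ by at least }1\}.\tag{6}$$
The edge $e_0$ is ready on $\mathcal W$. Lemma 3 with $D=\gamma V$ therefore reaches $W_2+\gamma V$ in at most $5(k-1)$ further items.

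At almost every unit vector, some class leads under $V$. Consequently, for each fixed $R$,
$$\sup_{\|E\|\le R}\operatorname{err}(\gamma V+E)\longrightarrow0\qquad(\gamma\to\infty).\tag{7}$$
A large $\gamma$ completes the construction.

For the lower bound, take $W_0=0$. Fewer than $(k-1)/2$ items leave at least two rows untouched. These rows are equal, so neither class ever leads, and the error is at least $\mu$. □

The items (5) use both labels of one wall. If the rows of $W^*$ do not span $\mathbb R^d$, as happens whenever $d\ge k$, the theorem also holds when ties must receive the smallest label. Take a unit $x$ with $W^*x=0$, and replace (5) by $(6x,1),(-42x,1)$. The same estimates show that class $1$ then leads at $-x$ by at least $1$. Every wall contains points arbitrarily close to $-x$, so the wall points can be chosen to make an edge at class $1$ ready.

We next find the exact teaching dimension for a large family of targets. Call a target **self-classifying** if each class $l$ leads at its own row $w_l^*$ under $W^*$.

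This holds whenever the centered rows have equal norms. It also holds with probability tending to one when $\log k=o(d)$ and the rows are obtained by centering independent standard Gaussian vectors $g_l$. Indeed, $\langle g_l-g_j,\,g_l-\bar g\rangle$ is a sum of $d$ independent subexponential variables of mean one, so Bernstein's inequality and a union bound apply.

**Theorem 3.** *For every generic target there is $\epsilon_0>0$ such that, for all $b,\eta>0$ and $0<\epsilon\le\epsilon_0$,*
$$TD_\epsilon(W^*,\mathcal A^\eta)\ge k+1.$$
*If the target is also self-classifying, equality holds and is attained without feedback.*

At $k=2$ this recovers the value three of [14].

*Proof.* We begin with the construction, again with $\eta=1$ and $\|W_0\|\le1$. Fix an edge $(i,j)$. By (G3), its wall contains a unit vector $x$ with $\langle w_l^*,x\rangle\ne0$ for every $l\notin\{i,j\}$. Let $m$ be the sum of those rows $w_l^*$, $l\notin\{i,j\}$, for which this inner product is negative. Since
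$$\langle w_i^*+m,u_{ij}\rangle+\langle w_j^*+m,u_{ji}\rangle=\|u_{ij}\|^2>0,$$
we may name the endpoints so that $q=w_i^*+m$ satisfies $\langle q,u_{ij}\rangle>0$. Choose $\gamma$ large and then $A$ large, and present the $k+1$ items
$$(6x,\ i),\qquad(Ax,\ j),\qquad(\gamma w_l^*,\ l)\ \text{ for each }l\notin\{i,j\},\qquad(Ax+\gamma q,\ i).\tag{8}$$
All but the first two are interior, by self-classification and (1).

After the first item, $i$ leads at $x$ and $\|W_1\|\le10$. The second item therefore adds $[j,i;Ax]$. As in (4), this term determines all later updates. The item of class $l$ has rival $i$ if $\langle w_l^*,x\rangle<0$, and rival $j$ otherwise. The last item has rival $j$.

Relative to $W_1$, each row $l\notin\{i,j\}$ gains $\gamma w_l^*$, and row $i$ gains
$$-Ax-\gamma m+Ax+\gamma q=\gamma w_i^*.$$
The changes sum to zero, so the final weights are $W_1+\gamma W^*$. The argument for (7) shows that their error is at most $\epsilon$.

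We turn to the lower bound. Normalize $\|W^*\|=1$. We first claim that
$$\|W^{(n)}\|=1\ \text{ and }\ \operatorname{err}(W^{(n)})\to0\quad\Longrightarrow\quad W^{(n)}\to W^*.\tag{9}$$
Let $W$ be a subsequential limit. If $i$ leads at $x$ under $W^*$, then $i\in h_W(x)$, since otherwise a fixed neighborhood of $x$ would be misclassified along the subsequence. By (1) and continuity, both endpoints of each edge belong to $h_W$ throughout its wall. Hence $W\in\mathcal L$, and (G1) gives $W=\pm W^*$. The inclusion $i\in h_W(x)$ rules out the minus sign. This proves (9).

By (G2) and continuity, there is $\rho\in(0,1)$ with the following property.

> (†) If $U$ and $D$ are within distance $\rho$ of $W^*$ and $I$ is a nonempty proper set of classes, then one and the same class leads at $m_I(D)$ under both $U$ and $W^*$.

Choose a basis $v_1,\dots,v_d$ of unit vectors, none parallel to $w_1^*$. Writing $\mathbb 1$ for the all-ones vector, consider the finite family
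$$U_{y,v}=W^*+\rho\,(\mathbb 1_y-\mathbb 1/k)\,v^\top,\qquad 1\le y\le k,\quad v\in\{\pm v_1,\dots,\pm v_d\}.$$
Each member is within $\rho$ of $W^*$. Its first row shows that it is not a multiple of $W^*$, so its error is positive by (9). Choose $\epsilon_0>0$ below all these errors. By (9), we may also ensure that $\operatorname{err}(W)\le\epsilon_0$ implies $\big\|W/\|W\|-W^*\big\|\le\rho$.

Suppose that a strategy of depth at most $k$ is $\epsilon$-approximate, with $\epsilon\le\epsilon_0$. It is nonempty because $\operatorname{err}(0)=1$. Let $(x_1,y_1)$ be its first item. Choose $v$ in the signed basis with $\langle v,x_1\rangle>0$, and put $U=U_{y_1,v}$. Then $y_1$ leads at $x_1$ under $U$.

Run the strategy from $W_0=\delta U$ with $\delta>0$ small. There are finitely many branches, so one branch is followed for a sequence of values $\delta\to0$. Along it, the final weights are $\delta U+D$ for a fixed matrix $D$. The first item causes no update, so $D$ is a sum of at most $k-1$ updates.

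**Case 1: $D=0$.** The final error is $\operatorname{err}(U)>\epsilon_0$, a contradiction.

**Case 2: $D\ne0$.** Letting $\delta\to0$ shows that $D/\|D\|$ is within $\rho$ of $W^*$. By (†), $m_I(D)\ne0$ for every nonempty proper $I$. The update graph is therefore connected. It has at most $k-1$ edges, counted with multiplicity, so it is a tree.

Let $(x,y)$ be the first item that causes an update. Delete its edge from the tree, and let $I$ be the component containing $y$. Every other update contributes zero to $m_I(D)$, so $\eta x=m_I(D)$. Since $y$ is a correct label, (†) says that $y$ leads at $x$ under $U$. But the weights are still $\delta U$ when this item arrives, so it causes no update. This is a contradiction. □

Both constructions use exactly two boundary items. In general, no bound independent of the dimension is possible with fewer.

**Theorem 4.** *For every even $k\ge4$ and every $d\ge3$, there is a target with the following property. For all $b,\eta>0$ and $0<\epsilon<1/k$, some sequence of $k+1$ items, two of them boundary items, is $\epsilon$-approximate. However, every $\epsilon$-approximate strategy with at most one boundary item on each branch has depth at least $k(d-1)/2$.*

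*Proof.* Put $n=k/2$. Let $p_1,\dots,p_n$ be equally spaced unit vectors in a plane, and let $a$ be a unit vector orthogonal to that plane. The classes are pairs $(r,\sigma)$ with $\sigma=\pm1$, and
$$w^*_{r,\sigma}=p_r+\sigma a.$$
This target is self-classifying. The classes $(1,+)$ and $(1,-)$ form an edge with direction $a$, and no row is a multiple of $a$. These are the only properties used in (8), so $k+1$ items suffice.

Now consider a strategy of depth less than $n(d-1)$ with at most one boundary item per branch. Let $(x_t,(r_t,\sigma_t))$ be the items on the branch where no update is ever reported. Some value $r_0$ occurs at most $d-2$ times among the $r_t$. Choose a unit vector $v$ orthogonal to $a$ and to all $x_t$ with $r_t=r_0$.

Let $(x^\circ,(r^\circ,\sigma^\circ))$ be the boundary item on this branch. If there is none, set $x^\circ=0$ and choose its label arbitrarily. For $\alpha>0$, define
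$$p_r'=p_r+\alpha\,\mathbf 1_{\{r=r^\circ\}}\,x^\circ,\qquad a'=a+\alpha\sigma^\circ x^\circ.$$
For small $\alpha$ and every $t$, the index $r_t$ uniquely maximizes $\langle p'_r,x_t\rangle$, and $\sigma_t\langle a',x_t\rangle>0$. For interior items this follows by continuity. For the boundary item, each required inequality held weakly and has gained $\alpha\|x^\circ\|^2$.

Give the learner the rows
$$w_{r,\sigma}=p_r'+\delta\sigma a_r,\qquad a_{r_0}=v+\alpha a',\qquad a_r=a'\quad(r\ne r_0),$$
centered and scaled to have norm at most $b$. If $\delta>0$ is small enough in terms of $\alpha$, every label on the branch leads at its item. This learner follows the branch and never updates.

The region where $r_0$ uniquely maximizes $\langle p_r,x\rangle$ has probability $1/n$. As $\alpha,\delta\to0$, the learner eventually predicts $(r_0,\operatorname{sign}\langle v,x\rangle)$ at almost every point of this region. Reflection in $a^\perp$ preserves both the region and this prediction, but reverses the correct sign $\sigma$. By Fatou's lemma, the lower limit of the error is at least $1/(2n)=1/k>\epsilon$. Hence the strategy fails. □

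## 4 Approximate Teaching of Softmax Learners

Zhang et al. ask about extending their analysis to stochastic gradient descent (SGD). On the softmax cross-entropy loss, SGD makes the update
$$W\leftarrow W+\eta\,\big(\mathbb 1_y-\operatorname{softmax}(Wx)\big)x^\top.\tag{10}$$
At large scale this behaves like a perceptron, a connection that Musat and Boumal [12] use for full-batch gradient descent. The uniform leads in Lemma 3 let us carry our construction over.

**Theorem 5.** *For every target, all $b,\epsilon>0$ and all $0<\eta_1\le\eta_2$, one sequence of at most $5k-3$ interior items brings the learner (10) to error at most $\epsilon$, for every $\|W_0\|\le b$ and every $\eta\in[\eta_1,\eta_2]$. If $\epsilon<\mu$, at least $k-1$ items are necessary, even when $W_0=0$ is known.*

*Proof.* By (7), choose $\gamma$ so that $\operatorname{err}(\gamma V+E)\le\epsilon$ whenever $\|E\|\le72$. Let $(z_t,y_t)$ be the normalized sequence of Theorem 2 for this $\gamma$. Present $(\lambda z_t,y_t)$, where $\lambda\ge b/\eta_1$. The matrices $M_t=W_t/(\eta\lambda)$ satisfy $\|M_0\|\le1$ and
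$$M_t=M_{t-1}+\big(\mathbb 1_{y_t}-\operatorname{softmax}(\eta\lambda^2M_{t-1}z_t)\big)z_t^\top.$$
This update has property (∗), so $M_2$ lies in the set (6).

Let $M_t'$ be the perceptron trajectory on the remaining items, starting from $M_2'=M_2$. We show by induction that $\|M_t-M_t'\|\to0$ as $\lambda\to\infty$, uniformly in $W_0$ and $\eta$. By Lemma 3, the rival $j$ at step $t$ leads under $M'_{t-1}$ by at least a fixed $g>0$. By induction, it leads under $M_{t-1}$ by at least $g/2$ for large $\lambda$. The softmax vector is then within $2k\exp(-\eta_1\lambda^2g/2)$ of $\mathbb 1_j$, which proves the inductive step.

The perceptron ends at $M_2+\gamma V$. We may therefore fix $\lambda$ so that the final $M_t$ is always within $71$ of $\gamma V$. With $\lambda$ fixed, this final matrix is continuous in $(W_0,\eta,z_1,z_2)$, and $(W_0,\eta)$ ranges over a compact set. Add small positive multiples of $u_{ij}$ and $u_{ji}$ to the first and second inputs of (5), respectively. Both items become interior by (1), and the final matrix moves by at most $1$. Its error is therefore at most $\epsilon$.

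For the lower bound, start from $W_0=0$. With at most $k-2$ items, two classes never occur as labels. Their rows remain equal under (10), so the error is at least $\mu$. □

## 5 Discussions

At small error, the teaching dimension of the multiclass perceptron is linear in the number of classes, whatever the dimension $d\ge3$ or the geometry of the target. Several questions remain open.

The first concerns the constant. We have the exact value $k+1$ for generic self-classifying targets, but for other generic targets we only place it between $k+1$ and $5k-3$. The second concerns boundary items. Theorem 4 shows that forbidding them can raise the cost to order $kd$, and we do not know whether $O(kd)$ interior items always suffice. The third concerns norms. The scales in Lemma 3 grow at each level of the recursion and depend on the geometry of the target, and we have not tried to minimize them.

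Finally, our proof relies on each update being charged to a single rival, exactly or in the limit. Some ultraconservative learners [2] spread the update over all classes that outscore the label. It would be interesting to know whether their teaching dimension also depends on $k$ alone.
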